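# Interpolation Without Separation by Over-parameterized Deep ReLU Nets with Fixed Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Wang and Zhou showed that empirical risk minimization (ERM) on a deep ReLU net with $N$ outer weights has global minima that interpolate $m$ noiseless samples and approximate an $r$-smooth target at the rate $N^{-r/d}$. Their hidden layers are fixed in advance, but $N$ must be of order $q^{-d}$, where $q$ is the separation radius of the inputs. We show that $N$ need not depend on $q$ at all. A single linear space of dimension $O(m\log m)$ interpolates every smooth function at any $m$ points, however close, with the optimal error for its dimension. A random space of dimension $O(m)$, which is the least possible order, does so for any given inputs with high probability. Both results carry over to ReLU nets of size polynomial in $m$ and $\log(1/q)$. Lower bounds show that this size must grow with $\log(1/q)$, that Hölder smoothness is necessary, and that the classical norming argument cannot give these results.

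## I. Introduction

Over-parameterized networks are usually trained until they fit the sample exactly. To understand why they still predict well, one must first know whether the hypothesis space contains a function that both interpolates the data and approximates the target.

Lin, Wang and Zhou [1] proved that deep ReLU nets contain such functions. For noiseless samples of an $r$-smooth function, their Theorem 1 gives a global minimum of ERM with uniform error $O(N^{-r/d})$, provided that
$$N\succeq q_\Lambda^{-d}. \tag{1}$$
Here $q_\Lambda$ is half the smallest distance between two inputs. Their proof finds this minimum in a linear space of dimension $O(N)$ whose basis does not depend on the data. Only the outer weights are trained, so the ERM problem is convex.

Conditions of the form (1) have accompanied simultaneous interpolation and approximation since Erdős [2]; see [3]–[6]. Three features of (1) motivate this paper.

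- **It is not controlled by the sample size.** For $m$ independent uniform inputs, $q_\Lambda^{-d}$ is of order $m^2$. One close pair makes it arbitrarily large.
- **It is necessary for the standard spaces.** When $r<1$, every space with a Bernstein inequality requires (1) (Proposition 1).
- **The standard method cannot remove $q_\Lambda$.** The norming lemma used in [1], [3], [4] forces the dimension to tend to infinity as $q_\Lambda\to0$, whatever the space (Theorem 4).

**Problem 1.** *Is there a linear space, of dimension nearly proportional to $m$, from which every smooth function can be interpolated at any $m$ points without loss in the approximation rate?*

We answer this problem affirmatively. Condition (1) can be replaced by $N\succeq m\log m$ for all input sets at once, and by $N\succeq m$ for a random space and any one input set. Since $N\ge m$ is necessary, the second bound is sharp and the first is sharp up to a logarithm.

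The main tool is a correction scheme that does not depend on the data. It rests on two facts. First, an $m$-point set is sensitive to only $O(m)$ coefficients of a lacunary multiscale expansion. Second, any $O(m)$ of these infinitely many coefficients can be stably prescribed through one polynomial of degree $O(m\log m)$.

Section II states the upper bounds and Section III the lower bounds. Section IV discusses earlier work, and Section V contains the proofs.

## II. Global Minima of ERM on Deep Nets with Fixed Hidden Layers

Let $\mathbb I^d=[0,1]^d$ and let $|\cdot|$ be the maximum norm. For $r>0$ put $r_0=\lceil r\rceil-1$. Let $B^r$ consist of the functions on $\mathbb I^d$ whose derivatives of order at most $r_0$ are bounded by $1$ and whose derivatives of order $r_0$ are $(r-r_0)$-Hölder with constant $1$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r$ and $d$. We write $a\succeq b$ if $a\ge Cb$ for a sufficiently large such $C$.

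For a finite set $\Lambda\subset\mathbb I^d$, let $q_\Lambda=\frac12\min_{x\ne y\in\Lambda}|x-y|$. For $m\ge2$, define
$$\mathcal X_m=\{\Lambda:2\le\#\Lambda\le m\},\qquad \mathcal X_{m,q}=\{\Lambda\in\mathcal X_m:q_\Lambda\ge q\}.$$

A deep ReLU net with widths $d_1,\dots,d_L$ is a function
$$x\mapsto a\cdot\sigma\circ\mathcal J_L\circ\cdots\circ\sigma\circ\mathcal J_1(x),$$
where $\sigma(t)=\max\{t,0\}$ and the maps $\mathcal J_\ell$ are affine. If the hidden layers $\mathcal J_1,\dots,\mathcal J_L$ are fixed and $a$ varies, these functions form a linear space of dimension at most $d_L$.

For a finite-dimensional space $V\subset C(\mathbb I^d)$, define
$$E(V,\Lambda)=\sup_{f\in B^r}\ \inf\{\|f-v\|_\infty:\ v\in V,\ v=f\text{ on }\Lambda\},$$
with $\inf\emptyset=\infty$. When it is finite, this is the worst-case error of the best global minimum of ERM over $V$ on noiseless data. Finiteness requires $\dim V\ge\#\Lambda$. The Kolmogorov widths of $B^r$ [7] also give $E(V,\Lambda)\ge c(\dim V)^{-r/d}$.

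We begin with two obstructions.

**Proposition 1.**

*(i) Let $r<1$. Suppose that every $v\in V$ has Lipschitz constant at most $BN^{1/d}\|v\|_\infty$ and that $E(V,\Lambda)\le BN^{-r/d}$. Then $N\ge c_Bq_\Lambda^{-d}$, where $c_B>0$ depends only on $B,r,d$.*

*(ii) Let $V$ be given by fixed ReLU hidden layers. If $E(V,\Lambda)<\infty$ for all $\Lambda\in\mathcal X_{3,q}$, then*
$$\sum_{\ell=1}^L\log(d_\ell+1)\ge\log\frac1{4q}.$$

Thus the usual polynomial and spline spaces cannot solve Problem 1. Our main theorem shows that other spaces can.

**Theorem 1.** *Let $r>0$ and $N\succeq m\log m$. There is a space $V\subset C(\mathbb I^d)$ with $\dim V\le N$ such that*
$$E(V,\Lambda)\le CN^{-r/d} \tag{2}$$
*for every $\Lambda\in\mathcal X_m$.*

Neither $V$ nor $C$ depends on the positions of the points. The logarithm disappears if the space may be drawn at random, independently of the inputs.

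**Theorem 2.** *Let $r>0$ and $N\succeq m$. There is a random space $V\subset C(\mathbb I^d)$ with $\dim V\le N$ such that, for each $\Lambda\in\mathcal X_m$, (2) holds with probability at least $1-CN^{-2}$.*

For uniform random inputs, this lowers the requirement (1) from $m^2$ to $m$.

By Proposition 1(ii), the size of a ReLU net must still depend on the separation. The next theorem confines this dependence to the untrained layers and makes it polylogarithmic.

**Theorem 3.** *Let $r>0$, $0<q\le1/2$ and*
$$N\succeq m\min\{\log m,\ \log\log(8/q)\}.$$
*There are ReLU hidden layers, with $d_L\le N$ and at most $(N\log(8/q))^C$ neurons in total, whose space $V$ satisfies (2) for every $\Lambda\in\mathcal X_{m,q}$.*

*If only $N\succeq m$, there are random hidden layers with the same size bounds such that, for each $\Lambda\in\mathcal X_{m,q}$, (2) holds with probability at least $1-CN^{-2}$.*

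Unconstrained ERM also has very bad global minima [1, Proposition 1]. Here one convex constraint, independent of the data, removes all of them. Let $h_\Lambda=\max_{x\in\mathbb I^d}\operatorname{dist}(x,\Lambda)$.

**Corollary 1.** *Suppose that $\dim V\le N$ and (2) holds. With $C$ as in (2), put*
$$\mathcal K=\Big\{v\in V:\ \inf_{f\in B^r}\|v-f\|_\infty\le CN^{-r/d}\Big\}.$$
*For every $f^*\in B^r$, every minimizer of $\sum_{x\in\Lambda}(v(x)-f^*(x))^2$ over $\mathcal K$ interpolates the data and satisfies $\|v-f^*\|_\infty\le C'h_\Lambda^r$.*

No method has worst-case error of smaller order, since $B^r$ contains a bump of height $ch_\Lambda^r$ that vanishes on $\Lambda$.

## III. Lower Bounds for Targets Without Hölder Smoothness

The norming lemma of [3], [4] gives, for every continuous $f$, an interpolant with error at most a constant times $\operatorname{dist}(f,V)$. In particular, it gives bounded interpolants of arbitrary bounded labels.

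Call $V$ *$B$-stable on $\Lambda$* if every function $\Lambda\to[-1,1]$ is interpolated by some $v\in V$ with $\|v\|_\infty\le B$. The following theorem determines the cost of this stronger property.

**Theorem 4.** *Let $Q:=(2q)^{-d}\ge8m$. If $V$ is $B$-stable on every $\Lambda\in\mathcal X_{m,q}$, then*
$$\dim V\ge\frac{m\log(Q/4m)}{6\log(1+2B)}.$$
*Conversely, for an absolute constant $B$, there is such a space of dimension at most $Cm\log(Q/4m)$.*

So the norming method cannot prove Theorem 1, and the smoothness of the target must enter the interpolation step. It must also be smoothness of power type.

**Corollary 2.** *Let $\omega$ be a concave modulus of continuity with $0<\omega\le1$ on $(0,1]$. Suppose that an $N$-dimensional space interpolates, on all $\Lambda\in\mathcal X_m$ and with uniformly bounded error, all $f$ such that $|f|\le1$ and $|f(x)-f(y)|\le\omega(|x-y|)$. Then $\omega(t)=O(t^{md/(6N)})$ as $t\to0$.*

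## IV. Related Work and Discussions

The closest results are [1]–[6]. They treat polynomials, band-limited functions and networks, with a degree, bandwidth or width governed by the separation radius.

Without an error bound, interpolation at arbitrary points is a topological question. Dimension $m$ is impossible for $d\ge2$ [8], whereas dimension $O(m)$ suffices; see [9] on $m$-regular maps and [10] on networks with analytic activations. These results give no error control as points collide. For two points, Assouad's snowflake embedding [11] supplies such control. To our knowledge, Theorem 1 is the first bound for general $m$ that is uniform over all input sets.

Theorem 4 translates known facts on instance-optimal compressed sensing [12], [13], and we claim no new technique for it. Theorem 1 also has a meaning in that language. If a signed measure $\mu$ annihilates $V$, then $\mu(f)=\mu(f-v)$ for all $v\in V$, so
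$$\sup_{f\in B^r}|\mu(f)|\le CN^{-r/d}\inf_{\Lambda\in\mathcal X_m}|\mu|(\mathbb I^d\setminus\Lambda).$$
This is a null space property with neither a grid nor a separation condition. Related recovery results in the earth mover distance [14] use a number of measurements that grows with the grid resolution.

Several ingredients of the proofs are borrowed.

- The pairs in Lemma 1 are well-separated pairs [15], as used for trace norms in [16].
- Lemmas 3 and 4 are standard restricted isometry arguments [12], and Lemma 6 is the expander argument of [17].
- Reading a polynomial through its Taylor coefficients at several points is the idea of the codes in [18].
- The ReLU realization uses bit extraction [19] and the median device of [20].

The new steps are the reduction to $O(m)$ coefficients in Lemmas 1 and 2, and the stable treatment of infinitely many scales in Lemma 5.

Our results concern fixed hidden layers. When all weights may depend on the data, the local spikes of [1] already handle close inputs. Approximation and memorization in that setting are studied in [21], [22]. Our results also concern noiseless data. With noisy labels, interpolation from a fixed $N$-dimensional space costs excess risk of order at least $m/N$ [23], [24].

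Two points remain open. We do not know whether the factor $\log m$ in Theorem 1 is necessary. We have also not optimized the size of the untrained layers in Theorem 3, and we make no claim that the construction is practical.

## V. Proofs

### A. A data-independent correction scheme

Fix $0<\alpha\le1/2$ and $n\in\mathbb N$. In this subsection, constants depend only on $\alpha$ and $d$. Put $\Delta(x,y)=\min\{1,n|x-y|\}$. For a function $g$ on $X\subseteq\mathbb I^d$, let
$$\|g\|_X=\max\Big\{\sup_X|g|,\ \sup_{x\ne y\in X}\frac{|g(x)-g(y)|}{\Delta(x,y)^\alpha}\Big\}.$$

We say that $\phi_1,\dots,\phi_M\in C(\mathbb I^d)$ *correct on $\Lambda$* if every $g:\Lambda\to\mathbb R$ is interpolated by some $v=\sum_ju_j\phi_j$ with
$$\|u\|_\infty+\|v\|_\infty\le C\|g\|_\Lambda. \tag{3}$$

**Theorem 5.**

*(i) There are at most $C(n^d+m\log m)$ functions that correct on every $\Lambda\in\mathcal X_m$.*

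*(ii) There are at most $C(n^d+m\log\log(8/q))$ functions that correct on every $\Lambda\in\mathcal X_{m,q}$.*

*(iii) There are at most $C(n^d+m)$ random functions that correct on each $\Lambda\in\mathcal X_m$ with probability at least $1-6n^{-2d}$.*

For $k\ge0$, set
$$R_k=2^{2^k},\qquad\theta=\alpha/4,\qquad\lambda_k=R_k^{-\theta}.$$
Then $R_{k+1}=R_k^2$ and $\sum_{l\ge k}\lambda_l\le C\lambda_k$.

Let $W_k$ be the grid of spacing $1/(nR_k)$ in $\mathbb I^d$. We call its elements the nodes of level $k$, and we write $W$ for the disjoint union of all levels. For $w\in W_k$, let $b_w$ be the tensor-product hat function of that grid at $w$. The hats of one level form a partition of unity, and at most $2^d$ of them are nonzero at any point.

For $z\in\ell_\infty(W)$, define the continuous function
$$Tz=\sum_{k\ge0}\lambda_k\sum_{w\in W_k}z_wb_w.$$
Then $\|Tz\|_\infty\le C\|z\|_\infty$. The $k$-th inner sum has Lipschitz constant at most $2dnR_k\|z\|_\infty$.

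**Lemma 1.** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. For every $\Lambda\in\mathcal X_m$ there is a set $S\subset W$ of at most $C_\delta m$ nodes, all of level at most $\log_2\log_2(1/q_\Lambda)+C_\delta$, such that*
$$\|Tz\|_\Lambda\le\delta\|z\|_\infty\qquad\text{whenever } z|_S=0.$$

**Proof.** *Step 1: a linear number of pairs.* Let $\gamma=4^{-1/\alpha}\le1/16$. Order $\Lambda$ so that each $x_i$ is a point farthest from $\{x_1,\dots,x_{i-1}\}$. Let $\rho_i$ be that distance, with $\rho_1=\infty$. The sequence $\rho_i$ is nonincreasing.

Call $\{x_i,x_j\}$ an *edge* if $j<i$ and $|x_i-x_j|\le2\rho_i/\gamma$. The points preceding $x_i$ are at least $\rho_i$ apart, so there are at most $(4/\gamma+1)^dm$ edges.

Let $x\ne y$ lie in $\Lambda$. Every point of $\Lambda$ is within $\gamma|x-y|$ of the set $\{x_i:\rho_i>\gamma|x-y|\}$. Choose $x',y'$ in this set with
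$$|x-x'|\le\gamma|x-y|,\qquad|y-y'|\le\gamma|x-y|. \tag{4}$$
Then $0<|x'-y'|\le2|x-y|$, so $\{x',y'\}$ is an edge.

*Step 2: the set $S$.* Let $J\ge3$ be an integer. For an edge $\{x,y\}$, let $k\ge0$ be minimal with $\Delta(x,y)\ge1/R_k$. Put into $S$ every node of a level $l$ with $|l-k|<J$ whose hat is nonzero at $x$ or $y$. Also put into $S$ every node of level less than $J$ whose hat is nonzero somewhere on $\Lambda$. For fixed $J$, the bounds on the number of nodes and on their levels follow.

*Step 3: estimates on edges.* Let $z|_S=0$, $\|z\|_\infty\le1$ and $v=Tz$. Then $|v|\le C\lambda_J$ on $\Lambda$.

Fix an edge $\{x,y\}$, with $k$ as above, and write $\Delta=\Delta(x,y)$. The levels with $|l-k|<J$ contribute nothing to $v(x)-v(y)$. Since $\Delta\ge1/R_k$, the levels $l\ge k+J$ contribute at most
$$C\lambda_{k+J}=CR_k^{-\theta2^J}\le C\,2^{\alpha-\theta2^J}\Delta^\alpha.$$
Levels $l\le k-J$ exist only if $k\ge J$, and then $\Delta=n|x-y|<R_k^{-1/2}$. They contribute at most
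$$4dR_{k-J}\Delta\le4dR_k^{1/8}R_k^{-1/4}\Delta^\alpha\le4dR_J^{-1/8}\Delta^\alpha.$$
Choose $J$, depending only on $\delta,\alpha,d$, so that $|v|\le\delta/2$ on $\Lambda$ and $|v(x)-v(y)|\le\frac\delta4\Delta(x,y)^\alpha$ on every edge.

*Step 4: all pairs.* Let $H$ be the largest value of $|v(x)-v(y)|/\Delta(x,y)^\alpha$ on $\Lambda$, and take a pair that attains it. If $\Delta(x,y)=1$, then $H\le\delta$. Otherwise (4) gives
$$H\le2\gamma^\alpha H+2^\alpha\delta/4\le H/2+\delta/2,$$
and again $H\le\delta$. ∎

From now on, let $A=10^{12}$ and $\delta=1/(4A+4)$. Write $S(\Lambda)$ for the set in Lemma 1, and put $s=\lceil C_\delta m\rceil$.

Let $G$ be a matrix with bounded entries, finitely many columns, and rows indexed by nodes. Call $G$ *free on* a set $S$ of its rows if the following holds. Whenever $a\in\mathbb R^S$ satisfies $|a_w|\le\lambda_k$ for $w\in S\cap W_k$, there is $u$ with
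$$(Gu)|_S=a,\qquad\|u\|_\infty\le A,\qquad\|Gu\|_\infty\le A.$$

**Lemma 2.** *If $G\in\mathbb R^{W\times M}$ is free on $S(\Lambda)$, then the images under $T$ of its columns correct on $\Lambda$.*

**Proof.** Let $\|g\|_\Lambda\le1$. By McShane's extension for the metric $\Delta^\alpha$, followed by truncation, we may assume $\|g\|_{\mathbb I^d}\le1$.

Put $Q_kg=\sum_{w\in W_k}g(w)b_w$, so that $\|g-Q_kg\|_\infty\le R_k^{-\alpha}$. The spline spaces are nested, and therefore
$$g=Q_0g+\sum_{k\ge1}Q_k(g-Q_{k-1}g).$$
The level-$k$ coefficients of this expansion are at most $2R_k^{-\alpha/2}=2\lambda_k^2$ in absolute value. Hence $g=Ta$ with $|a_w|\le2\lambda_k$ on $W_k$.

Choose $u$ with $Gu=a$ on $S(\Lambda)$ and $\|u\|_\infty,\|Gu\|_\infty\le2A$. By Lemma 1,
$$\|g-TGu\|_\Lambda\le\delta(2+2A)=1/2.$$
Apply the same step to the residual, and iterate. The vectors $u$ so obtained sum to the coefficients of an exact interpolant that satisfies (3). ∎

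It remains to build free matrices with few columns. The next two lemmas handle one level at a time.

**Lemma 3.** *Let $1\le t\le p$ and $D\ge2$ be integers. Put $M=Dt$ and $\kappa=2\cdot10^5(ep/t)^{3/D}$. There is $G\in[-1,1]^{p\times M}$ such that*
$$\kappa^{-1}\sqrt M\|z\|_2\le\|G^Tz\|_2\le\kappa\sqrt M\|z\|_2$$
*for all $z$ with at most $t$ nonzero entries. Its rows can be computed from their indices by a Boolean circuit of size polynomial in $M$ and $\log(2p)$.*

**Proof.** First take a random matrix with entries uniform on $[-1,1]$, such that the entries in any $t$ rows are independent. Put $X=(ep/t)^{1/D}$, $b=10X$ and $a=10^{-5}X^{-3}$. There are at most $X^M$ sets of $t$ rows.

By Hoeffding's inequality on $1/4$-nets of the two unit spheres, the probability that some $t$ rows have operator norm above $b\sqrt M$ is at most
$$X^M9^{t+M}e^{-b^2M/8}<1/4.$$

Let $z$ be a unit vector supported on $t$ rows. The coordinates of $G^Tz$ are independent. Their densities are at most $1$, because hyperplane sections of the unit cube have volume at most $\sqrt2$ [25]. Bounding the volume of a Euclidean ball gives
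$$\mathbb P(\|G^Tz\|_2\le2a\sqrt M)\le(10a)^M.$$
Take an $(a/b)$-net of the unit sphere on each support. The probability that this event occurs at some net point is at most
$$X^M(3b/a)^{M/2}(10a)^M=0.03^{M/2}<1/4.$$
So with positive probability, $a\sqrt M\le\|G^Tz\|_2\le b\sqrt M$ for all such $z$.

We realize this random matrix as follows. Let $F$ be the least power of two with $F\ge\max\{p,4\sqrt t/a\}$. Identify the field of order $F$ with $\{-1+2i/F:0\le i<F\}$. For each column, evaluate an independent uniform polynomial of degree less than $t$ at $p$ distinct field elements. Then add to each entry an independent variable, uniform on $[0,2/F]$.

Take a successful outcome and remove the added variables. This changes $\|G^Tz\|_2$ by at most $2\sqrt{tM}/F\le a\sqrt M/2$. The remaining matrix satisfies the stated bounds, and its rows are computed by polynomial evaluation. ∎

**Lemma 4.** *Let $G$ be as in Lemma 3, with $t$ even. For every set $S$ of at most $t/2$ rows and every $a\in[-1,1]^S$, there is $u$ with $(Gu)|_S=a$ and $\|u\|_2,\|Gu\|_\infty\le3\kappa^2$.*

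**Proof.** Equip $\mathbb R^M$ with the norm
$$\|y\|_*=\inf\{\|z'\|_1+\|y'\|_2:\ y=G^Tz'+y'\}.$$
Suppose that $z$ is supported on $S$ and $G^Tz=G^Tz'+y'$. Split $z'$ into blocks $z'_0,z'_1,\dots$ of $t/2$ entries, in decreasing order of magnitude. Then $\sum_{j\ge1}\|z'_j\|_2\le\sqrt{2/t}\,\|z'\|_1$. By Lemma 3,
$$\|z-z_0'\|_1\le\sqrt t\,\|z-z'_0\|_2\le\sqrt2\,\kappa^2\|z'\|_1+\kappa\|y'\|_2.$$
Hence $\|z\|_1\le3\kappa^2\|G^Tz\|_*$.

By the Hahn–Banach theorem, the functional $G^Tz\mapsto\langle a,z\rangle$ extends to a functional $\langle u,\cdot\rangle$ of norm at most $3\kappa^2$. This gives $(Gu)|_S=a$. The bounds follow because the rows of $G$ and the Euclidean unit vectors have $\|\cdot\|_*$-norm at most $1$. ∎

Giving each level its own columns would require infinitely many columns. In the next lemma, all fine levels share one polynomial, which level $k$ reads through its Taylor coefficients at $2^{-k}$. The higher coefficients are damped, so that prescribing $j$ nodes of a level uses only $O(j\log s)$ degrees of freedom.

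**Lemma 5.** *There are $K\le C\log(2sn)$ and a matrix with rows $\bigcup_{k\ge K}W_k$ and at most $Cs\log(2s)$ columns that is free on every set of at most $s$ of its rows.*

**Proof.** *Step 1: parameters.* Put
$$I=\lceil\log_2s\rceil,\qquad D=\lceil14d(I+1)/\theta\rceil,\qquad M=4Ds,\qquad\tau_k=R_k^{7d/D}.$$
Then
$$\tau_k^{2I+2}\lambda_k\le1. \tag{5}$$
Choose $K\ge1$ such that $R_K\ge2n$ and
$$R_k^{1/D}\ge10^6M^2\,2^{k+1}\,2^{(k+5)M}\qquad\text{for all }k\ge K. \tag{6}$$
Since $\log_2R_k=2^k$ and $D\le M$, condition (6) holds once $2^k\ge CM^2k$. We may therefore take $K\le C\log(2sn)$.

For $k\ge K$ we have $\#W_k\le R_k^{2d}$. For $0\le i\le I$, apply Lemma 3 with $p=R_k^{2d}$ and $t=2^i$, and discard the surplus rows. This gives $G_{k,i}\in[-1,1]^{W_k\times D2^i}$, with $\kappa\le\tau_k$ by (6). Every submatrix formed by at most $2^i$ of its rows therefore has a right inverse of Euclidean operator norm at most $\tau_k$.

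*Step 2: the matrix.* For a real polynomial $P$ of degree less than $M$, let
$$\|P\|=\max\{|P(\zeta)|:\ \zeta\in\mathbb C,\ |\zeta|\le2\}.$$
By Cauchy's estimate, the Taylor coefficients of $P$ at any point of $[0,1]$ are bounded by $\|P\|$. Split the first $D(2^{I+1}-1)\le M$ Taylor coefficients at $2^{-k}$ into consecutive blocks $P_{k,i}\in\mathbb R^{D2^i}$, $0\le i\le I$. Define
$$(GP)|_{W_k}=\sum_{i=0}^I\tau_k^{-2i}G_{k,i}P_{k,i}. \tag{7}$$
In the monomial basis, $G$ is a matrix with $M$ columns, and $\|GP\|_\infty\le M\|P\|$.

*Step 3: the equations.* Let $\#S\le s$ and let $a$ be as in the definition of freeness. From here on, $k$ and $l$ range over the levels for which $S_k=S\cap W_k$ is nonempty. Put
$$i_k=\lceil\log_2\#S_k\rceil,\qquad\nu_k=D(2^{i_k+1}-1).$$
Then $\nu_k\le4D\,\#S_k$, so $\sum_k\nu_k\le M$.

Let $B_k$ be the right inverse of the rows $S_k$ of $G_{k,i_k}$. By (7), $GP=a$ on $S_k$ provided that $P_{k,i}=0$ for $i<i_k$ and
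$$P_{k,i_k}=B_k\Big(\tau_k^{2i_k}a|_{S_k}-\sum_{i>i_k}\tau_k^{-2(i-i_k)}(G_{k,i}P_{k,i})|_{S_k}\Big).$$
These conditions say that the first $\nu_k$ Taylor coefficients of $P$ at $2^{-k}$ equal $y_k+F_kP$, for a vector $y_k$ and a linear map $F_k$. The bound on $B_k$ and (5) give
$$\|y_k\|_\infty\le\sqrt s\,\tau_k^{2I+1}\lambda_k\le\frac M{\tau_k},\qquad\|F_kP\|_\infty\le\frac{M^2}{\tau_k}\|P\|. \tag{8}$$

*Step 4: Hermite interpolation.* Let $\Omega_k(\zeta)=\prod_{l\ne k}(\zeta-2^{-l})^{\nu_l}$. For $y\in\mathbb R^{\nu_k}$, put $Y(\zeta)=\sum_{j<\nu_k}y_j(\zeta-2^{-k})^j$. Let $H_ky$ be $\Omega_k$ times the Taylor polynomial of $Y/\Omega_k$ of degree $\nu_k-1$ at $2^{-k}$.

The polynomial $H_ky$ has degree less than $M$. Its first $\nu_k$ Taylor coefficients at $2^{-k}$ are $y$, and it vanishes to order $\nu_l$ at every other $2^{-l}$.

On the disc of radius $\epsilon=2^{-k-2}$ about $2^{-k}$, we have $|Y|\le2\|y\|_\infty$ and $|\Omega_k|\ge\epsilon^{\deg\Omega_k}$. So the first $\nu_k$ Taylor coefficients of $Y/\Omega_k$ are bounded by $2\epsilon^{-M}\|y\|_\infty$. Consequently
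$$\|H_ky\|\le2M3^M\epsilon^{-M}\|y\|_\infty\le2^{(k+5)M}\|y\|_\infty. \tag{9}$$
This bound does not depend on how fine the other levels are.

*Step 5: solution.* By (6), (8) and (9),
$$\Big\|\sum_kH_kF_k\Big\|\le\frac12,\qquad\Big\|\sum_kH_ky_k\Big\|\le\frac1{2M}.$$
The equation $P=\sum_kH_k(y_k+F_kP)$ therefore has a solution with $\|P\|\le1/M$. It satisfies the conditions of Step 3. Hence $GP=a$ on $S$, $\|GP\|_\infty\le1$, and the monomial coefficients of $P$ are bounded by $1$. ∎

When only one set $S$ has to be served, a sparse random matrix suffices.

**Lemma 6.** *Let $M\ge2e\cdot192^3s$ be a power of two. There is a random $G\in\mathbb R^{W\times M}$ that is free on each given set of at most $s$ nodes with probability at least $1-6/M^2$.*

**Proof.** Give each node $12$ uniform draws from $\{1,\dots,M\}$, such that the draws of any $s$ nodes are independent. To obtain them, take $12$ independent uniform polynomials of degree less than $s$ for each level $k$. Use the smallest binary field with at least $\max\{M,\#W_k\}$ elements, and keep $\log_2M$ bits of each value. Let $G_{wj}$ be the number of draws of $w$ that equal $j$.

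Fix $S$. In a list of draws, call a draw a *repeat* if it equals an earlier one. The number of repeats does not depend on the order of the list. The probability that, for some $t\ge1$, some $t$ nodes of $S$ have at least $3t$ repeats is at most
$$\sum_{t=1}^s\Big(\frac{es}t\Big)^t2^{12t}\Big(\frac{12t}M\Big)^{3t}\le\sum_{t=1}^s\Big(\frac{t^2}{2M^2}\Big)^t\le\frac6{M^2}.$$

Suppose this does not happen. Given $z$ supported on $S$, list the nodes in decreasing order of $|z_w|$, and let $e_w$ count the repeats among the draws of $w$. Summation by parts gives $\sum_we_w|z_w|\le3\|z\|_1$. Hence
$$\|G^Tz\|_1\ge\sum_w(12-2e_w)|z_w|\ge6\|z\|_1.$$
By duality, each $a\in[-1,1]^S$ equals $(Gu)|_S$ for some $u$ with $\|u\|_\infty\le1/6$. For this $u$ we have $\|Gu\|_\infty\le2$. ∎

**Proof of Theorem 5.** For level $k$, apply Lemmas 3 and 4 with
$$t=2\big(s+\lceil2^{-k}n^d\rceil\big),\qquad p=tR_k^{2d+1}\ge\#W_k,\qquad D=\lceil6(2d+1)/\theta\rceil.$$
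Then $3\kappa^2\le AR_k^\theta$. This gives a matrix with rows $W_k$ that is free on every set of at most $s$ rows. The matrices for all levels $k<K$ have at most $C(n^d+Ks)$ columns in total.

For (i), take $K$ from Lemma 5. Form the block diagonal matrix made of these $K$ matrices and the matrix of Lemma 5. It is free on every set of at most $s$ nodes. Since $m\log n\le m\log m+n$, it has at most $C(n^d+m\log m)$ columns.

For (ii), choose $K\le C\log\log(8/q)$ above all the levels allowed by Lemma 1. Use the first $K$ blocks, and set the rows of all later levels to zero.

For (iii), use Lemma 6 with the least admissible $M\ge n^d$.

In each case, Lemma 2 completes the proof. ∎

### B. Proofs of the main results

**Proof of Proposition 1.** (i) Let $x_1,x_2\in\Lambda$ be at distance $2q=2q_\Lambda$, and let $f(x)=\min\{|x-x_1|,2q\}^r\in B^r$. The best interpolant of $f$ has norm at most $(2q)^r+BN^{-r/d}$, and it changes by $(2q)^r$ between $x_1$ and $x_2$. With $t=2qN^{1/d}$, the Lipschitz bound gives $1\le Bt+B^2t^{1-r}$. So $t$ is bounded below.

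(ii) By induction over the layers, the edge of $\mathbb I^d$ along the first axis splits into at most $\prod_\ell(d_\ell+1)$ intervals on which all neurons are affine. An interval of length at least $4q$ contains three points spaced by $2q$. At these points no element of $V$ interpolates $c(x^{(1)})^2\in B^r$. So all the intervals are shorter than $4q$. ∎

**Proof of Theorems 1 and 2.** Take $\alpha=\min\{r,1/2\}$ and $n=\lfloor cN^{1/d}\rfloor\ge1$. Let $\psi_j$ be the hats of the grid of spacing $1/n$. For $f\in B^r$, let $f_j$ be its Taylor polynomial of degree $r_0$ at the $j$-th grid point.

The function $f_0=\sum_j\psi_jf_j$ is a combination, with bounded coefficients, of the at most $Cn^d$ functions $\psi_j(x)x^\beta$, where $x^\beta$ is a monomial of degree at most $r_0$. Within distance $2/n$ of the $j$-th grid point, Taylor's theorem gives
$$|f-f_j|\le Cn^{-r},\qquad|(f-f_j)(x)-(f-f_j)(y)|\le Cn^{-r}(n|x-y|)^{\min\{r,1\}}.$$
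The hats are $dn$-Lipschitz and have bounded overlap. Hence $g=f-f_0=\sum_j\psi_j(f-f_j)$ satisfies $\|g\|_{\mathbb I^d}\le Cn^{-r}$.

Let $V$ be spanned by the functions $\psi_jx^\beta$ and those of Theorem 5(i), respectively 5(iii). If $c$ is small, then $\dim V\le N$. Whenever the latter functions correct on $\Lambda$, (3) gives $v\in V$ with $v=g$ on $\Lambda$ and $\|v\|_\infty\le Cn^{-r}$. Then $f_0+v$ interpolates $f$ with error at most $CN^{-r/d}$. ∎

**Proof of Theorem 3.** Repeat the preceding proof with the appropriate part of Theorem 5 and with $N/2$ in place of $N$. Call the spanning functions $\phi_j$. The interpolants obtained there have coefficients bounded by $C$.

*Step 1: perturbation.* Let $\epsilon=cqN^{-1-r/d}$ and suppose that $\|\tilde\phi_j-\phi_j\|_\infty\le\epsilon$ for all $j$. Let $\Lambda\in\mathcal X_{m,q}$ be a set on which (3) holds.

Any $g:\Lambda\to[-1,1]$ has $\|g\|_\Lambda\le1/q$. Interpolate $g$ using (3), and replace each $\phi_j$ by $\tilde\phi_j$. This changes the interpolant by at most $CN\epsilon/q\le1/2$. Iterating on the residual, we interpolate $g$ exactly from $\operatorname{span}\{\tilde\phi_j\}$ with norm at most $C/q$.

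Now make the same replacement in the interpolant of $f\in B^r$. The residual on $\Lambda$ is at most $CN\epsilon$. Removing it as above costs at most $CN\epsilon/q\le N^{-r/d}$. So $\operatorname{span}\{\tilde\phi_j\}$ satisfies (2).

*Step 2: circuits.* The entries of our matrices are bounded by $2^{CN}$. Splitting the sum that defines $T$ according to whether $nR_k|x-y|\le1$ gives
$$|\phi_j(x)-\phi_j(y)|\le2^{CN}|x-y|^\theta.$$
To evaluate $\phi_j(x)$ within $\epsilon/2$, it therefore suffices to know $b=O(N+\log(1/q))$ binary digits of each coordinate and to sum the levels with $\log_2R_k\le Cb$.

Each level involves at most $2^d$ matrix rows. These come from polynomial evaluation over fields with $O(b)$-bit elements, followed in (7) by a fixed linear map, whose entries may be rounded. Thus a Boolean circuit of size polynomial in $b$ performs the evaluation. The same holds for the functions $\psi_jx^\beta$.

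*Step 3: networks.* Let $\eta=2^{-b}/(2d+1)$. Let $\chi$ be the two-neuron ramp that rises from $0$ at $1/2-\eta$ to $1$ at $1/2$. Iterating $t\mapsto2t-\chi(t)$ extracts $b$ digits of $t\in[0,1]$ exactly, unless $t\in(i2^{-b}-\eta,i2^{-b})$ for some $0<i<2^b$. A NAND gate equals $1-\sigma(u+v-1)$. So a ReLU net of polynomial size evaluates $\phi_j$ within $\epsilon/2$ at every point that has no exceptional coordinate.

Apply this net at the points $x+i\eta(1,\dots,1)$, $0\le i\le2d$, clipped to the cube. Each coordinate is exceptional for at most one $i$, so at least $d+1$ of the $2d+1$ outputs are within $\epsilon$ of $\phi_j(x)$. Their median $\tilde\phi_j(x)$ is then also within $\epsilon$, and a fixed ReLU net computes the median.

Finally, put $\sigma(\tilde\phi_j)$ and $\sigma(-\tilde\phi_j)$ in the last hidden layer. Arranging the computation in layers costs only a polynomial factor. ∎

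**Proof of Corollary 1.** By (2), $\mathcal K$ contains an interpolant, so every minimizer $v$ interpolates. Choose $f\in B^r$ with $\|v-f\|_\infty\le2CN^{-r/d}$. Then $g=f-f^*$ lies in $2B^r$, and $|g|\le2CN^{-r/d}$ on $\Lambda$.

We use the standard inequality $\|g\|_\infty\le C'(h_\Lambda^r+\max_\Lambda|g|)$. It is trivial unless $h_\Lambda$ is small. In that case, take any subcube $U$ of side $C_0h_\Lambda$. Every point of $U$ is within $2h_\Lambda$ of $\Lambda\cap U$. For large $C_0$, Markov's inequality gives $\max_U|P|\le2\max_{\Lambda\cap U}|P|$ for all polynomials $P$ of degree at most $r_0$. Applying this to a Taylor polynomial of $g$ proves the inequality.

The corollary follows because $N^{-1/d}\le(\#\Lambda)^{-1/d}\le2h_\Lambda$. ∎

**Proof of Theorem 4.** The grid of spacing $2q$ has at least $Q$ points. Choose $t=\lfloor m/2\rfloor\ge m/3$ disjoint groups of $b\ge Q/m$ grid points each, and consider selections of one point from every group. A greedy choice gives at least
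$$\frac{b^t}{2^tb^{t/2}}=(b/4)^{t/2}$$
selections that differ pairwise in at least $t/2$ groups.

Averaging over a selection is a functional in the unit ball of $V^*$. The symmetric difference of two chosen selections has between $t$ and $m$ points. Interpolating $+1$ on one half of it and $-1$ on the other shows that the two functionals are at least $1/B$ apart. A volume comparison gives $(b/4)^{t/2}\le(1+2B)^{\dim V}$, which is the lower bound.

For the converse, use the hats of the grid of spacing $1/\lceil1/q\rceil$. No hat is nonzero at two points of $\Lambda$, so interpolation amounts to prescribing at most $2^dm$ coefficients in $[-1,1]$. Apply Lemma 4 with $t=2^{d+1}m$, with $p$ the larger of $t$ and the number of hats, and with $D=\max\{2,\lceil\log(ep/t)\rceil\}$. Then $\kappa\le2\cdot10^5e^3$ and $Dt\le Cm\log(Q/4m)$. ∎

**Proof of Corollary 2.** On $\Lambda\in\mathcal X_{m,q}$, any labels bounded by $\omega(2q)/2$ extend to a function in the given class. The space is therefore $B$-stable with $B=O(1/\omega(2q))$. By Theorem 4,
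$$(1+2B)^N\ge\big((2q)^{-d}/4m\big)^{m/6}$$
for all small $q$, and the claim follows. ∎
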